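\documentclass[11pt,a4paper]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\V}{\mathcal{V}}

\title{A short proof of the invariant-ideal test for the accessibility index of polynomial systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For a generically accessible polynomial control-affine system on $\R^n$, Sarafrazi, Kotta and Bartosiewicz characterized the ideal of the singular points of accessibility as the smallest nonzero real radical ideal invariant under the Lie derivatives of the system. From this they obtained an exact test for the accessibility index. A direct proof of both statements is given here. It consists of differentiating a polynomial of least vanishing order and differentiating a determinant. Integral manifolds, the accessibility rank theorem and approximation of inputs are not needed. The same two computations show that the radical-free algorithm of those authors also yields an upper bound on the index.
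\end{abstract}

\section{Introduction}

Accessibility asks whether the states reachable from a given state fill a set with nonempty interior. For an analytic system the answer is positive exactly when the vector fields of the system and their iterated Lie brackets span the tangent space at that state \cite{sj}. This criterion involves infinitely many brackets, so a rule is needed that says when to stop computing them.

For polynomial systems one finite depth serves all states. A priori bounds on it were found by Risler \cite{risler} in the plane and by Gabrielov \cite{gabrielov} in any dimension. Sarafrazi, Kotta and Bartosiewicz \cite{skb} showed how to find the least such depth, the accessibility index, for a generically accessible system. Let $S_k$ be the set where the brackets of depth at most $k$ fail to span, and $S_\infty$ the set where all brackets fail to span. Their main result \cite[Theorem 4.5]{skb} says that the ideal of $S_\infty\subset\R^n$ is the smallest nonzero invariant real radical ideal, and that the index is the first $k$ for which the ideal of $S_k$ is nonzero and invariant. (Remark \ref{rem:wording} explains the word ``nonzero''.)

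The proof in \cite{skb}, the only earlier one known to us, passes through the trajectories of the control system in three steps. The existence of maximal integral manifolds for singular analytic distributions \cite{nagano,sussmann} shows that $S_\infty$ is forward-invariant. The rank theorem \cite{sj} shows that $S_\infty$ contains every forward-invariant set of measure zero. Finally, invariant ideals are converted into forward-invariant sets, using analyticity of trajectories and approximation of measurable inputs by piecewise constant ones.

The theorem itself speaks only of brackets and ideals, and all three steps can be dropped. Our proof rests on two observations. At a zero of a nonzero invariant ideal the brackets cannot span, because one of them would lower the least vanishing order occurring in the ideal. Conversely, the determinants defining $S_\infty$ satisfy a linear differential equation along each vector field of the system, so they stay zero once they are zero. The outside results used are the Hilbert Basis Theorem, existence and uniqueness for ordinary differential equations, and the Real Nullstellensatz, which only serves to write a real radical ideal as the ideal of a set. The proof in \cite{skb} needs these as well.

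The devices involved are classical. The first observation is a form of the fact that a nonzero polynomial has finite nonholonomic order wherever the rank condition holds; see \cite[Section 3.1]{jean} for this notion. The determinant formula is the Leibniz rule for the Lie derivative of a volume form. Differentiation of determinants of brackets underlies the bounds in \cite{risler,gabrielov}, and a similar computation gives the invariance of degeneracy loci in Poisson geometry \cite[Proposition 3.11]{gp}. Turning finite generation into a linear differential equation goes back to Hermann \cite{hermann}, and is applied to invariant algebraic sets in \cite{ghorbal}. For invariant ideals over algebraically closed fields, see \cite[Section 2]{gk}. Our contribution is to show that these computations suffice for the whole theorem.

Section \ref{sec:prelim} fixes the notation, and Section \ref{sec:main} contains the complete proof. Section \ref{sec:further}, which that proof does not use, recovers three companion results of \cite{skb} and adds the bound on the index. The Appendix states the facts about ideals that we need.

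\section{Preliminaries}\label{sec:prelim}

Write $\R[x]=\R[x_1,\dots,x_n]$. For polynomial vector fields $X,Y$ and $p\in\R[x]$, put
\[
L_Xp=\frac{\partial p}{\partial x}X,\qquad
[X,Y]=\frac{\partial Y}{\partial x}X-\frac{\partial X}{\partial x}Y .
\]
The real zero set of an ideal $I$ is denoted by $\V(I)$, and the ideal of polynomials vanishing on a set $A\subset\R^n$ by $\I(A)$. We study the system
\begin{equation}\label{sys}
\dot x=f(x)+\sum_{i=1}^m u_ig_i(x),\qquad x\in D,\quad u\in U,
\end{equation}
where $D\subset\R^n$ and $U\subset\R^m$ are nonempty open sets and the vector fields in $F=\{f,g_1,\dots,g_m\}$ are polynomial.

\begin{definition}\label{def:S}
Let $\C^0=F$,
\[
\C^{k+1}=\C^k\cup\{[X,Y]: X\in F,\ Y\in\C^k\},\qquad \C^\infty=\bigcup_{k\ge0}\C^k .
\]
For $0\le k\le\infty$, let $S_k$ be the set of $a\in D$ at which the vectors $Y(a)$, $Y\in\C^k$, do not span $\R^n$. Let $J_k$ be the ideal generated by the polynomials $\det(Y_1,\dots,Y_n)$ with $Y_1,\dots,Y_n\in\C^k$. The points of $S_\infty$ are the \emph{singular points of accessibility}.
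\end{definition}

By the Jacobi identity, every bracket of depth at most $k$ is a real linear combination of elements of $\C^k$, so the sets $S_k$ are those of \cite{skb}. We have
\begin{equation}\label{eq:S}
S_k=D\cap\V(J_k),\qquad S_0\supset S_1\supset\dots\supset S_\infty .
\end{equation}
The ideal $J_\infty=\bigcup_{k<\infty}J_k$ is finitely generated. Hence $J_k=J_\infty$ and $S_k=S_\infty$ for all large $k$. If $J_\infty=0$, then $S_\infty=D$. Otherwise $S_\infty$ lies in the zero set of a nonzero polynomial and has measure zero.

\begin{definition}
The system \eqref{sys} is \emph{generically accessible} if $S_\infty$ has measure zero, that is, if $J_\infty\neq0$. Its \emph{accessibility index} $r^*$ is then the least $k$ with $S_k=S_\infty$. Equivalently, $r^*$ is the largest depth needed to reach full rank at a point of $D\setminus S_\infty$.
\end{definition}

The rank theorem \cite{sj} explains these names, but it enters none of our proofs.

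\begin{definition}
An ideal $I\subset\R[x]$ is \emph{invariant} if $L_XI\subset I$ for all $X\in F$. The ideal $I=\R[x]$ is allowed.
\end{definition}

Since $L_{[X,Y]}=L_XL_Y-L_YL_X$, an invariant ideal satisfies $L_YI\subset I$ for all $Y\in\C^\infty$.

\section{Singular points and the accessibility index}\label{sec:main}

\begin{lemma}\label{lem:order}
If $I$ is a nonzero invariant ideal, then $D\cap\V(I)\subset S_\infty$.
\end{lemma}

\begin{proof}
Take a point of $D\cap\V(I)$ and translate it to the origin. Among the nonzero elements of $I$, choose $p$ whose lowest nonzero homogeneous part $h$ has the least degree $d$. Then $d\ge1$, because $p(0)=0$. For every $Y\in\C^\infty$, the ideal $I$ contains
\[
L_Yp=\frac{\partial h}{\partial x}\,Y(0)+(\text{terms of degree at least } d).
\]
The first term is homogeneous of degree $d-1$, so it vanishes identically by the choice of $d$. As $h$ is not constant, the row vector $\frac{\partial h}{\partial x}(b)$ is nonzero for some $b\in\R^n$. It annihilates every $Y(0)$, and therefore $0\in S_\infty$.
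\end{proof}

\begin{lemma}\label{lem:det}
For $X\in F$ and $k\ge0$ we have $L_XJ_k\subset J_{k+1}$. The ideal $\I(S_\infty)$ is invariant.
\end{lemma}

\begin{proof}
Applying $L_X$ to the entries of a column $Y$ gives $[X,Y]+\frac{\partial X}{\partial x}Y$. Differentiate a determinant column by column, and use $\sum_j\det(Y_1,\dots,MY_j,\dots,Y_n)=(\operatorname{tr}M)\det(Y_1,\dots,Y_n)$ with $M=\frac{\partial X}{\partial x}$. This gives
\begin{equation}\label{eq:det}
L_X\det(Y_1,\dots,Y_n)=\sum_{j=1}^n\det(Y_1,\dots,[X,Y_j],\dots,Y_n)+(\operatorname{div}X)\det(Y_1,\dots,Y_n),
\end{equation}
and the first claim follows by the product rule. In particular $J_\infty$ is invariant. So a finite column $z$ of generators of $J_\infty$ satisfies
\begin{equation}\label{eq:lin}
L_Xz=A_Xz
\end{equation}
for some polynomial matrix $A_X$.

Let $a\in S_\infty$, and let $\gamma$ solve $\dot\gamma=X(\gamma)$, $\gamma(0)=a$, in $D$ for small $|t|$. Then $w=z\circ\gamma$ solves $\dot w=A_X(\gamma(t))w$ with $w(0)=0$. Hence $w=0$, that is, $\gamma$ stays in $S_\infty$. For $p\in\I(S_\infty)$ we get $(L_Xp)(a)=\frac{d}{dt}p(\gamma(t))\big|_{t=0}=0$. Thus $L_Xp\in\I(S_\infty)$.
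\end{proof}

\begin{theorem}[{\cite[Theorem 4.5]{skb}}]\label{thm:main}
Let the polynomial system \eqref{sys} be generically accessible.
\begin{enumerate}
\item[(a)] $\I(S_\infty)$ is the smallest nonzero invariant ideal of the form $\I(A)$ with $A\subset D$. For $D=\R^n$, it is the smallest nonzero invariant real radical ideal.
\item[(b)] $\I(S_k)$ is nonzero and invariant if and only if $S_k=S_\infty$. Hence $r^*$ is the least $k$ for which $\I(S_k)$ is nonzero and invariant.
\end{enumerate}
\end{theorem}

\begin{proof}
The ideal $\I(S_\infty)$ contains $J_\infty\ne0$ and is invariant by Lemma \ref{lem:det}. If $A\subset D$ and $\I(A)$ is nonzero and invariant, then Lemma \ref{lem:order} gives
\[
A\subset D\cap\V(\I(A))\subset S_\infty ,
\]
so $\I(S_\infty)\subset\I(A)$. This proves (a), since the real radical ideals are exactly the ideals $\I(A)$ with $A\subset\R^n$ (Proposition \ref{prop:null}). Taking $A=S_k\supset S_\infty$ proves (b).
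\end{proof}

\begin{remark}\label{rem:wording}
The statement makes three conventions of \cite{skb} explicit.

First, the index is defined there only for generically accessible systems. For the other systems $\I(S_\infty)=0$, which is trivially the smallest invariant ideal.

Second, the zero ideal is always invariant and real radical, so it must be excluded in (a). In (b), \cite{skb} writes ``proper''. This has to mean ``nonzero'', which is also how the word is used in the proof of \cite[Theorem 4.6]{skb}. For instance, $\dot x_1=u_1$, $\dot x_2=u_2$, $\dot x_3=x_1u_2$ has $r^*=1$, with $\I(S_0)=0$ and $\I(S_1)=\R[x]$.

Third, \cite{skb} identifies $S_k$ with the whole algebraic set $\V(J_k)$, which amounts to taking $D=\R^n$. Only the second sentence of (a) needs this, and it can fail otherwise. For $\dot x=ux$ on $D=(0,\infty)$ we have $\I(S_\infty)=\R[x]$, although $\langle x\rangle$ is invariant and real radical.
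\end{remark}

\section{Companion results}\label{sec:further}

\subsection{Finding $S_\infty$ without real radicals}

Lemma \ref{lem:order} does not require the ideal to be radical. It therefore applies directly to the ideals computed by Algorithm 2 of \cite{skb}. For $K_0=J_q$, the formula for $S_\infty$ below is \cite[Theorem 4.6]{skb}. The bound on $r^*$ is not stated there.

\begin{theorem}\label{thm:alg}
For the polynomial system \eqref{sys}, suppose that $K_0$ is a nonzero ideal contained in $J_q$, where $q<\infty$. Let $K_{j+1}$ be the ideal generated by $K_j$ and all $L_XK_j$, $X\in F$. Then $K_{N+1}=K_N$ for some $N$, and for every such $N$,
\[
S_\infty=D\cap\V(K_N),\qquad r^*\le q+N .
\]
\end{theorem}

\begin{proof}
The integer $N$ exists by the Hilbert Basis Theorem. The ideal $K_N$ is nonzero and invariant, and $K_N\subset J_{q+N}$ by Lemma \ref{lem:det}. So \eqref{eq:S} and Lemma \ref{lem:order} give
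\[
S_\infty\subset S_{q+N}\subset D\cap\V(K_N)\subset S_\infty .\qedhere
\]
\end{proof}

In particular, the algorithm may start from a single nonzero determinant.

\begin{example}
Take $\dot x_1=u_1x_2$, $\dot x_2=u_2x_1^2$ on $\R^2$, as in \cite[Examples 2 and 3]{skb}. With $q=0$,
\[
K_0=\langle x_1^2x_2\rangle,\qquad K_1=K_0+\langle x_1x_2^2,\,x_1^4\rangle,\qquad K_2=K_1+\langle x_2^3\rangle=K_3 .
\]
Hence $S_\infty=\{0\}$ and $r^*\le2$. The fields $g_2$ and $[g_1,g_2]=(-x_1^2,\,2x_1x_2)^T$ vanish at $(0,1)$, so this point lies in $S_1\setminus S_\infty$. Thus $r^*=2$, and no real radical has been computed.
\end{example}

\subsection{Strong accessibility}

Let $\C_0^\infty$ be the smallest set that contains $g_1,\dots,g_m$ and is closed under $Y\mapsto[X,Y]$ for all $X\in F$. The set $S_\infty^*$ of singular points of strong accessibility consists of the points of $D$ at which $\C_0^\infty$ does not span $\R^n$.

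\begin{theorem}[{\cite[Theorem 4.7]{skb}}]
If the polynomial system \eqref{sys} has $S^*_\infty\ne D$, then $S_\infty^*=S_\infty$.
\end{theorem}

\begin{proof}
The determinants with columns in $\C_0^\infty$ generate an ideal that is nonzero by assumption and invariant by \eqref{eq:det}. Its zero set in $D$ is $S^*_\infty$, so $S_\infty^*\subset S_\infty$ by Lemma \ref{lem:order}. The reverse inclusion holds because $\C_0^\infty\subset\C^\infty$.
\end{proof}

\subsection{Forward-invariant sets}

A set $B\subset D$ is \emph{forward-invariant} if every trajectory starting in $B$, under any measurable locally essentially bounded input with values in $U$, stays in $B$ as long as it exists in $D$. The following geometric counterpart of Theorem \ref{thm:main} is the starting point of the proof in \cite{skb}. It too can be proved without integral manifolds or approximation of inputs. The second half of the proof is Krener's argument \cite{krener}, included for completeness.

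\begin{theorem}[{\cite[Theorem 4.2]{skb}}]\label{thm:geo}
If the polynomial system \eqref{sys} is generically accessible, then $S_\infty$ is its largest forward-invariant set of measure zero.
\end{theorem}

\begin{proof}
Along a trajectory $x(t)$, the function $w=z\circ x$ is locally absolutely continuous. By \eqref{eq:lin},
\[
\dot w=\Big(A_f(x(t))+\sum_{i=1}^m u_i(t)A_{g_i}(x(t))\Big)w
\]
almost everywhere. The coefficients are locally integrable, so $w(0)=0$ forces $w=0$. Thus $S_\infty$, which has measure zero, is forward-invariant.

Let $B$ be forward-invariant of measure zero, and suppose $B\setminus S_\infty\neq\emptyset$. Choose a nonempty smooth embedded submanifold $P\subset B\setminus S_\infty$ of the largest possible dimension $d$, where a point counts as a submanifold. Then $d<n$.

For $c\in U$, let $\varphi_t$ be the flow of $X_c=f+\sum_ic_ig_i$. Suppose $X_c$ is not tangent to $P$ at some $y\in P$. Then near $(0,y)$ the map $(t,x)\mapsto\varphi_t(x)$ immerses $\R\times P$ into the open set $D\setminus S_\infty$, and for $t>0$ its values lie in $B$. An immersion is locally an embedding, so $B\setminus S_\infty$ contains a submanifold of dimension $d+1$, which is impossible.

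Hence all $X_c$ are tangent to $P$. As $U$ is open, $f,g_1,\dots,g_m$ are linear combinations of the $X_c$, so they and all their brackets are tangent to $P$. Since $d<n$, this gives $P\subset S_\infty$, a contradiction.
\end{proof}

\begin{remark}
Theorem \ref{thm:geo} also holds for analytic vector fields, when $S_\infty$ has measure zero. Only the first paragraph of the proof changes. Let $a\in S_\infty$. The ring of analytic germs at $a$ is Noetherian, so some finite column $z$ of determinants generates the germs of all of them. By \eqref{eq:det}, equation \eqref{eq:lin} holds with analytic $A_X$ on a ball $W\subset D$ around $a$. Also $z\not\equiv0$ on $W$, since otherwise $W\subset S_\infty$. The proof of Lemma \ref{lem:order}, applied to Taylor series, shows that the zero set of $z$ in $W$ is $S_\infty\cap W$. So every trajectory from $a$ stays in $S_\infty$ for a short time. Since $S_\infty$ is closed in $D$, it is forward-invariant.
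\end{remark}

\section{Conclusion}

For generically accessible polynomial systems, the ideal-theoretic description of the singular points and the exact test for the accessibility index follow from two short computations, Lemmas \ref{lem:order} and \ref{lem:det}. Neither involves reachable sets or singular foliations. The same lemmas justify the radical-free algorithm for $S_\infty$, and bound the index by the starting depth of that algorithm plus its number of steps.

\appendix
\section{Appendix}

The Hilbert Basis Theorem states that every ideal of $\R[x]$ is finitely generated. Equivalently, every ascending chain of ideals becomes constant.

An ideal $I\subset\R[x]$ is \emph{real radical} if $p^{2l}+q_1^2+\dots+q_s^2\in I$, with $l\ge1$ and $p,q_1,\dots,q_s\in\R[x]$, implies $p\in I$. Evaluation at the points of $A$ shows that every ideal $\I(A)$ is real radical. The converse is the Real Nullstellensatz.

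\begin{proposition}[{\cite[Section 4.1]{bcr}}]\label{prop:null}
If $I\subset\R[x]$ is a real radical ideal, then $I=\I(\V(I))$.
\end{proposition}

We use it only for the second sentence of Theorem \ref{thm:main}(a).

\end{document}
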